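\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{Fr}}}
\newcommand{\dS}[1]{\lvert #1\rvert_S}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rs}{rs}

\begin{document}
\title{Approximate Convexity of Decentralized Controller Synthesis\\ and the Distance to a Quadratically Invariant Plant}
\author{Claude}
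\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lessard and Lall showed that if a closed subspace of controllers has a convex set of Youla parameters, then it is quadratically invariant (QI). We study how far this converse extends to sets that are only nearly convex. For bounded operators on Banach spaces, we show that the nonconvexity near the origin is equivalent, up to absolute constants, to the residual $\delta$ of the QI condition. We then compare $\delta$ with the distance $\Delta$ from the plant to the nearest plant for which the same constraint is QI. We do so for sparsity constraints with scalar channels, using the spectral norm for matrices and the $\mathcal H_\infty$ norm for stable discrete-time LTI systems. Over patterns of degree at most $d$, the largest ratio $\Delta/\delta$ is $\Theta(d)$, with no dependence on the size of the network. Over patterns with $n$ sensors and $n$ actuators it is $n^{1-o(1)}$ and yet $o(n)$. In fact, this ratio divided by $n$ is polynomially equivalent to the extremal density in the Ruzsa--Szemer\'edi induced matching problem. In particular, there are plants of norm one, at distance one from every QI plant, whose achievable closed-loop maps are arbitrarily close to a subspace on any prescribed bounded set.
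\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks what can be inferred about a plant when the closed-loop maps achievable by structured linear controllers form a set that is almost convex. Exact convexity is well understood. For design, however, it is enough that a convex program describe the achievable maps to within a small error, so it is natural to ask which problems have this weaker property.

Consider a linear plant with blocks $P_{11},P_{12},P_{21}$ and $G=P_{22}$, where $G$ maps control inputs to measurements. The controller $K$ must lie in a closed subspace $S$. The closed-loop map is $P_{11}-P_{12}h(K)P_{21}$, where
\[
h(K)=-K(I-GK)^{-1}.
\]
Let $\Q$ be the set of Youla parameters $h(K)$, taken over all $K\in S$ for which $I-GK$ is invertible. The set of achievable closed-loop maps is then $C=P_{11}-P_{12}\Q P_{21}$.

We call $G$ a \emph{QI plant} for $S$ if $S$ is quadratically invariant under $G$, that is, if $KGK\in S$ whenever $K\in S$. Under mild technical conditions this gives $\Q=S$~\cite{RL}. Lessard and Lall~\cite{LL} proved the converse: if $\Q$ is convex, then $G$ is a QI plant. The same holds for $C$ when $P_{12}$ is left-invertible and $P_{21}$ is right-invertible.

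A robust converse would say that if $\Q$ is nearly convex, then $G$ is near a QI plant. To formulate it, define
\begin{align}
\nu(r)&=\sup\bigl\{\dist(X,\Q) \bigm| X\in\conv\{Q\in\Q\mid \norm Q\le r\}\bigr\},\label{eq:nu}\\
\delta&=\sup\bigl\{\dist(KGK,S)\bigm| K\in S,\ \norm K\le1\bigr\},\label{eq:delta}\\
\Delta&=\inf\bigl\{\norm{G-G_0}\bigm| G_0\text{ is a QI plant for }S\bigr\}.\label{eq:Delta}
\end{align}
All norms here are induced norms. We call $\nu(r)$ the \emph{nonconvexity} at scale $r$, and $\delta$ the \emph{residual}. In~\eqref{eq:Delta} only the plant is perturbed, and the information constraint stays fixed. We always have $\delta\le\Delta\le\norm G$. Our contributions are the following.

\begin{enumerate}[(i)]
\item For any closed subspace of operators between Banach spaces, we show that $\frac12\delta r^2\le\nu(r)\le4\delta r^2$ when $r\norm G\le1/20$. A robust converse at these scales is therefore the same thing as a bound on $\Delta/\delta$.

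\item For sparsity constraints on real matrices, or on stable discrete-time LTI systems with scalar channels, we prove the robust converse
\[
\Delta\le24\min\bigl\{d,\sqrt{\rs(n)}\bigr\}\,\delta .
\]
Here $d$ is the degree of the pattern, $n$ bounds the numbers of sensors and of actuators, and $\rs(n)=o(n^2)$ is the Ruzsa--Szemer\'edi function.

\item In the same two settings, we construct problems with $\norm G=\Delta=1$ and $\nu(r)\le2\eps r^2$ for \emph{every} $r>0$. One family has $\eps=O(1/d)$, so the dependence on $d$ in~(ii) is optimal up to a constant. Another has $\eps=O(n/\rs(n))=n^{-1+o(1)}$, so the factor $\sqrt{\rs(n)}$ cannot be replaced by $O(n^{1-c})$ for any $c>0$.
\end{enumerate}

Thus, in the settings of~(ii), nearly convex problems on networks of bounded degree have nearly QI plants. On general networks this fails, even though the exact converse applies.

After discussing earlier work, we fix notation in Section~\ref{sec:prelim}. Section~\ref{sec:main} contains the upper and lower bounds, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} describes what is left open.

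\subsection{Prior work}

Quadratic invariance and its combinatorial test for sparsity constraints are due to Rotkowitz and Lall~\cite{RL}. Our Lemma~\ref{lem:series} is their polarization and induction argument with the errors tracked. The converse in~\cite{LL}, the internal quadratic invariance of~\cite{IQI}, and Lee's recent converse results for LMI changes of variables~\cite{Lee} all concern exact convexity.

The closest work on distance to quadratic invariance is that of Rotkowitz and Martins~\cite{RM}. They fix the plant and look for the nearest QI information constraint, measured by changes in delays or by the number of altered links. For problems that are not QI, sparsity invariance~\cite{SI} gives convex restrictions, and~\cite{regret} minimizes regret against a controller with a QI pattern. These works give design methods. We know of no earlier result, in either direction, on how well the nonconvexity of $\Q$ controls the distance to a QI plant.

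There is an analogous question for operator algebras, where the distance to an algebra is compared with the failure to preserve its invariant subspaces. Arveson~\cite{Arv} proved equality for nest algebras, and Davidson and Power~\cite{DP} showed that no uniform comparison holds for commutative subspace lattices. The residual~\eqref{eq:delta} is a different seminorm, and we do not use those results.

Our one combinatorial input is the theorem of Ruzsa and Szemer\'edi~\cite{RS}, whose lower bound uses Behrend's construction~\cite{Beh}. Alon, Moitra and Sudakov~\cite{AMS} review its applications. They also convert a cover by induced subgraphs of small degree into induced matchings, and the proof of Theorem~\ref{thm:upper}(i) uses a weighted, randomized step of the same kind.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Banach spaces}

Let $\U$ and $\Y$ be real Banach spaces, let $G\in\Lin(\U,\Y)$ be a bounded operator, and let $S\subseteq\Lin(\Y,\U)$ be a closed subspace. We write $\dS X=\dist(X,S)$. This is a seminorm with kernel $S$, and $\dS X\le\norm X$.

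The map $h$ is an involution of the set of $K$ for which $I-GK$ is invertible. On this set,
\begin{equation}\label{eq:lip}
h(K)-h(K')=-(I-KG)^{-1}(K-K')(I-GK')^{-1}.
\end{equation}
We also have
\begin{equation}\label{eq:polar}
\dS{AGB+BGA}\le4\delta\norm A\norm B\qquad\text{for all }A,B\in S.
\end{equation}
To see this, scale $A$ and $B$ to have norm one and use $2(AGB+BGA)=(A+B)G(A+B)-(A-B)G(A-B)$.

\subsubsection*{Sparsity constraints}

A \emph{pattern} is a nonempty set $\Lambda\subseteq\{1,\dots,n_u\}\times\{1,\dots,n_y\}$. When $(i,j)\in\Lambda$, we say that actuator $i$ \emph{reads} sensor $j$. Let $\Lambda_i$ be the set of sensors read by $i$, and let $\Lambda^j$ be the set of actuators that read $j$. The \emph{degree} of $\Lambda$ is the largest cardinality of any of these sets, and its \emph{size} is $\max\{n_u,n_y\}$. We consider two settings. In both, $S$ consists of all controllers of the stated type whose entries vanish outside $\Lambda$.
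\begin{itemize}
\item In the \emph{static} setting, $G$ and $K$ are real matrices with the spectral norm.
\item In the \emph{dynamic} setting, $G$ and $K$ are matrices of bounded causal LTI operators on $\ell_2$. We identify them with their transfer functions, which are bounded and analytic on $|z|<1$, where $z$ is the unit delay. The induced norm is the $\mathcal H_\infty$ norm.
\end{itemize}
We write $\circ$ for the entrywise product, $\mathbf 1$ for a matrix of ones, and $\fro\cdot$ for the Frobenius norm. A set of positions is identified with its indicator matrix. A \emph{rectangle} is the product of a set of rows and a set of columns.

\begin{defn}
A position $(j,k)$ of the plant is \textbf{forbidden} if there exist $i\in\Lambda^j$ and $l\in\Lambda_k$ with $(i,l)\notin\Lambda$. The set of forbidden positions is denoted by $F$.
\end{defn}

The test of~\cite{RL} says that a plant $G_0$ in either setting is a QI plant if and only if it vanishes on $F$. Sufficiency follows by expanding the entries of $KG_0K$. For necessity, take $i,j,k,l$ as in the definition, and let $A$ and $B$ be the matrix units at $(i,j)$ and $(k,l)$. Since $k\ne i$, the $(i,l)$ entry of $AG_0B+BG_0A\in S$ is $(G_0)_{jk}$, which must therefore vanish. This argument applies to any bounded $G_0$. Hence our bounds hold whether or not $G_0$ in~\eqref{eq:Delta} is required to be LTI.

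\subsubsection*{Induced matchings}

A matching in a graph is \emph{induced} if no other edge of the graph joins two of its vertices. Let $\rs(n)$ be the largest number of edges in a bipartite graph, with at most $n$ vertices on each side, whose edges can be partitioned into at most $n$ induced matchings.

\begin{thm}[from \cite{RS}]\label{thm:RS}
We have $\rs(n)=o(n^2)$. There is also a constant $c$ such that $\rs(n)\ge n^2e^{-c\sqrt{\log n}}$ for all large $n$.
\end{thm}

The theorem is usually stated for general graphs. The lower bound passes to bipartite graphs by taking the bipartite double cover. We will also use
\begin{equation}\label{eq:rsscale}
\rs(n)\le125\rs(m)\qquad\text{whenever }n\le5m.
\end{equation}
For this, split each vertex class and the list of matchings into five groups of size at most $m$. This divides the edges among $125$ graphs, each with at most $\rs(m)$ edges.

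\section{Main results}\label{sec:main}

We first relate nonconvexity to the residual. We then bound $\Delta/\delta$ for sparsity constraints, from above and then from below.

\subsection{Banach space results}

A Taylor expansion of $h$ has a remainder of order $\norm G^2\norm K^3$, which may be much larger than $\delta\norm K^2$. The following lemma shows that modulo $S$, the remainder is itself proportional to $\delta$.

\begin{lem}\label{lem:series}
Suppose $K\in S$ and $\norm G\norm K\le1/15$. Then
\[
\dS{h(K)+KGK}\le0.4\,\delta\norm K^2
\qquad\text{and}\qquad
\dS{h(K)}\le1.4\,\delta\norm K^2 .
\]
\end{lem}

\begin{proof}
Let $x=\norm G\norm K$ and $T_m=K(GK)^m$, so that $h(K)=-\sum_{m\ge0}T_m$ and $\norm{T_m}\le\norm Kx^m$. Given $\eta>0$, choose $L\in S$ with $\norm{T_m-L}\le\dS{T_m}+\eta$. Then $\norm L\le2\norm{T_m}+\eta$, and
\[
2T_{m+1}=(KGL+LGK)+KG(T_m-L)+(T_m-L)GK .
\]
Applying~\eqref{eq:polar} and letting $\eta\to0$ gives $\dS{T_{m+1}}\le4\delta\norm K^2x^m+x\dS{T_m}$. Since $\dS{T_1}\le\delta\norm K^2$, induction gives $\dS{T_m}\le(4m-3)x^{m-1}\delta\norm K^2$ for $m\ge1$. Both claims now follow from $T_0\in S$ and
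\[
\sum_{m\ge2}(4m-3)x^{m-1}=\frac{5x-x^2}{(1-x)^2}\le\frac{74}{196}<0.4 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:banach}
Suppose $\U$ and $\Y$ are real Banach spaces, $S\subseteq\Lin(\Y,\U)$ is a closed subspace, and $G\in\Lin(\U,\Y)$. If $r>0$ and $r\norm G\le1/20$, then
\[
\tfrac12\,\delta r^2\le\nu(r)\le4\,\delta r^2 .
\]
\end{thm}

\begin{proof}
We begin with two estimates that compare $\Q$ with $S$:
\begin{align}
\dS Q&\le1.6\,\delta\norm Q^2&&\text{if }Q\in\Q\text{ and }\norm G\norm Q\le1/20,\label{eq:QtoS}\\
\dist(Q,\Q)&\le1.8\,\delta\norm Q^2&&\text{if }Q\in S\text{ and }\norm G\norm Q\le1/15.\label{eq:StoQ}
\end{align}
For~\eqref{eq:QtoS}, the controller $K=h(Q)$ lies in $S$ and has norm at most $\frac{20}{19}\norm Q$, so we may apply Lemma~\ref{lem:series} to $Q=h(K)$.

For~\eqref{eq:StoQ}, let $K'=h(Q)$, so that $\norm G\norm{K'}\le1/14$. By Lemma~\ref{lem:series} and the closedness of $S$, there is $K\in S$ with $\norm{K-K'}\le1.5\,\delta\norm Q^2$. Since $\delta\le\norm G$, we have $\norm G\norm K\le\frac1{14}+\frac{1.5}{225}<\frac1{12}$. Then~\eqref{eq:lip} gives
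\[
\norm{h(K)-Q}\le\tfrac{12}{11}\cdot\tfrac{14}{13}\cdot1.5\,\delta\norm Q^2\le1.8\,\delta\norm Q^2 .
\]

To prove the upper bound, let $X$ be a convex combination of elements of $\Q$ of norm at most $r$. By~\eqref{eq:QtoS}, $\dS X\le1.6\,\delta r^2$. Choose $Q\in S$ with $\norm{X-Q}\le1.7\,\delta r^2$. Then $\norm Q\le1.1r$, so~\eqref{eq:StoQ} applies, and $\dist(X,\Q)\le(1.7+1.8\cdot1.21)\delta r^2\le4\delta r^2$.

To prove the lower bound, we may assume $S\ne\{0\}$. Let $s=0.95r$ and take $K\in S$ with $\norm K=s$. Both $h(K)$ and $h(-K)$ have norm at most $r$. Their midpoint is $X=-\sum_{m\text{ odd}}K(GK)^m$, so $\norm X\le s/20$. By Lemma~\ref{lem:series},
\[
\dS X\ge\dS{KGK}-0.4\,\delta s^2 .
\]
Since $0\in\Q$, in computing $\dist(X,\Q)$ we need only consider $Q\in\Q$ with $\norm Q\le2\norm X\le s/10$. These satisfy $\dS Q\le0.02\,\delta s^2$ by~\eqref{eq:QtoS}. Hence $\nu(r)\ge\dS{KGK}-0.42\,\delta s^2$. Taking the supremum over $K$ gives $\nu(r)\ge0.58\,\delta s^2\ge\frac12\delta r^2$.
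\end{proof}

If $\Q$ is convex, Theorem~\ref{thm:banach} gives $\delta=0$, which is the conclusion of~\cite{LL}. The theorem also transfers to closed-loop maps under the invertibility assumptions of~\cite{LL}. If $P_{12}^\dagger$ is a bounded left inverse of $P_{12}$ and $P_{21}^\dagger$ is a bounded right inverse of $P_{21}$, then the affine map $Q\mapsto P_{11}-P_{12}QP_{21}$ multiplies distances by a factor between $(\norm{P_{12}^\dagger}\norm{P_{21}^\dagger})^{-1}$ and $\norm{P_{12}}\norm{P_{21}}$.

\subsection{Upper bounds for sparsity constraints}

The plant $G-G\circ F$ is a QI plant, so $\Delta\le\norm{G\circ F}$. We bound this norm by probing $G$ with controllers that use one link for each sensor and actuator being probed.

\begin{lem}\label{lem:probe}
Consider the static setting, with a pattern of degree at most $d$. Let $x\in\R^{n_y}$ and $v\in\R^{n_u}$ be unit vectors. Suppose we are given $\sigma(j)\in\Lambda^j$ for each $j$ in the support of $x$, and $\tau(k)\in\Lambda_k$ for each $k$ in the support of $v$. Then
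\[
\Bigl|\sum_{(j,k):\ (\sigma(j),\tau(k))\notin\Lambda}x_jG_{jk}v_k\Bigr|\le4(1+\sqrt d)\,\delta .
\]
If no pair $(\sigma(j),\tau(k))$ lies in $\Lambda$, then $|x^{\mathsf T}Gv|\le4\delta$.
\end{lem}

\begin{proof}
We first separate the two terms in~\eqref{eq:polar}. Let $A,B\in S$ have norm at most one. Let $D$ and $D'$ be diagonal matrices of orders $n_u$ and $n_y$ whose diagonal entries are independent uniform signs. We have $DA,BD'\in S$, and the map $X\mapsto DXD'$ preserves $\dS\cdot$. Applying~\eqref{eq:polar} to $DA$ and $BD'$ therefore gives
\[
\dS{AGB+DBD'GDAD'}\le4\delta .
\]
The expectation of $DBD'GDAD'$ has $(i,l)$ entry $B_{il}G_{li}A_{il}$, so it lies in $S$. By convexity of $\dS\cdot$,
\begin{equation}\label{eq:decouple}
\dS{AGB}\le4\delta .
\end{equation}

Now define unit vectors $\xi$ and $\eta$ by
\[
\xi_i=\Bigl(\sum_{j:\,\sigma(j)=i}x_j^2\Bigr)^{1/2},\qquad
\eta_l=\Bigl(\sum_{k:\,\tau(k)=l}v_k^2\Bigr)^{1/2}.
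\]
Set $A_{\sigma(j),j}=x_j/\xi_{\sigma(j)}$ and $B_{k,\tau(k)}=v_k/\eta_{\tau(k)}$, and let all other entries be zero. Then $A,B\in S$. The nonzero rows of $A$ are orthonormal, as are the nonzero columns of $B$, so both matrices have norm one.

By~\eqref{eq:decouple}, some matrix $Z$ with $\norm Z\le4\delta$ agrees with $AGB$ outside $\Lambda$. The sum in the statement equals $\xi^{\mathsf T}(Z-Z\circ\Lambda)\eta$. Every row and column of $Z\circ\Lambda$ has $1$-norm at most $\sqrt d\norm Z$, so $\norm{Z\circ\Lambda}\le\sqrt d\norm Z$. This proves the first claim. Under the hypothesis of the second claim, $\xi^{\mathsf T}(Z\circ\Lambda)\eta=0$ and the sum equals $x^{\mathsf T}Gv$.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose $S$ is defined by a pattern of size at most $n$ and degree at most $d$. In the static setting, every plant $G$ satisfies
\begin{enumerate}[(i)]
\item $\fro{G\circ F}\le12\sqrt{\rs(n)}\,\delta$,
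\item $\norm{G\circ F}\le12\,d\,\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\beta=4\delta$. For each actuator $i$ and each sensor $l$, define the rectangles
\[
R_i=\Lambda_i\times\{k\mid\Lambda_k\not\subseteq\Lambda_i\},\qquad
R^l=\{j\mid\Lambda^j\not\subseteq\Lambda^l\}\times\Lambda^l .
\]
By the definition of a forbidden position, $F=\bigcup_iR_i=\bigcup_lR^l$. The submatrix of $G$ on each of these rectangles has norm at most $\beta$. For $R_i$, use the second claim of Lemma~\ref{lem:probe} with $\sigma(j)=i$ and $\tau(k)\in\Lambda_k\setminus\Lambda_i$. For $R^l$, use $\tau(k)=l$ and $\sigma(j)\in\Lambda^j\setminus\Lambda^l$. In particular $G\circ F=0$ if $\beta=0$, so assume $\beta>0$.

\emph{Proof of (i).} Give each $(j,k)\in F$ a color $i$ such that $(j,k)\in R_i$. Select each position of $F$ independently with probability $G_{jk}^2/(4\beta^2)$. Call a selected position of color $i$ \emph{good} if no other selected position in $R_i$, of any color, shares its row or its column.

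Within $R_i$, every row and column of $G$ has Euclidean norm at most $\beta$. By a union bound, a position that is selected is good with conditional probability at least $1-\frac14-\frac14$. The expected number of good positions is therefore at least $\fro{G\circ F}^2/(8\beta^2)$.

View the good positions as the edges of a bipartite graph. Those of color $i$ all lie in $R_i$, so they form a matching. Suppose $(j,k)$ and $(j',k')$ are distinct edges of this matching. Then $(j,k')$ lies in the rectangle $R_i$ and shares a row with $(j,k)$, so it was not selected. Thus each color class is an induced matching. There are at most $n$ colors, so there are at most $\rs(n)$ good positions. Hence $\fro{G\circ F}^2\le128\rs(n)\delta^2$.

\emph{Proof of (ii).} Let $c_j=|\Lambda^j|$ and $s_k=|\Lambda_k|$. Rows with $c_j=0$ and columns with $s_k=0$ contain no forbidden position, and we omit them from all matrices below. Define
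\[
\Phi_{jk}=\frac{|\Lambda\cap(\Lambda^j\times\Lambda_k)|}{c_js_k}\in[0,1].
\]
Then $\Phi_{jk}=1$ exactly when $(j,k)\notin F$, so
\[
G\circ F=G\circ(\mathbf 1-\Phi)+N,\qquad\text{where }N=G\circ F\circ\Phi .
\]
In Lemma~\ref{lem:probe}, choose all $\sigma(j)\in\Lambda^j$ and $\tau(k)\in\Lambda_k$ independently and uniformly. The expectation of the sum in that lemma is $x^{\mathsf T}(G\circ(\mathbf 1-\Phi))v$. Hence
\[
\norm{G\circ(\mathbf 1-\Phi)}\le(1+\sqrt d)\beta .
\]

It remains to bound $N$. Row $j$ of $F$ is covered by the $c_j$ rectangles $R_i$ with $i\in\Lambda^j$, so $\sum_k(G\circ F)_{jk}^2\le c_j\beta^2$. Also,
\[
\sum_k\Phi_{jk}^2s_k\le\sum_k\Phi_{jk}s_k
=\frac1{c_j}\bigl|\{(i,l,k)\mid i\in\Lambda^j,\ l\in\Lambda_i,\ k\in\Lambda^l\}\bigr|\le d^2 .
\]
The Cauchy--Schwarz inequality now gives the first of the bounds
\[
\sum_k|N_{jk}|\sqrt{s_k}\le\beta d\sqrt{c_j},\qquad
\sum_j|N_{jk}|\sqrt{c_j}\le\beta d\sqrt{s_k}.
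\]
The second follows in the same way, using columns and the rectangles $R^l$. By the Schur test with weights $\sqrt{c_j}$ and $\sqrt{s_k}$, we get $\norm N\le\beta d$. Therefore $\norm{G\circ F}\le4(1+\sqrt d+d)\delta\le12d\delta$.
\end{proof}

Combining Theorems~\ref{thm:banach} and~\ref{thm:upper} gives a robust converse.

\begin{cor}\label{cor:robust}
Suppose $S$ is defined by a pattern of size at most $n$ and degree at most $d$, in the static or the dynamic setting. Let $\mu=\min\{d,\sqrt{\rs(n)}\}$. If $r>0$ and $r\norm G\le1/20$, then
\[
\Delta\le24\,\mu\,\delta\le48\,\mu\,\frac{\nu(r)}{r^2}.
\]
\end{cor}

\begin{proof}
Only the first inequality in the dynamic setting remains to be proved. Fix $z$ with $|z|<1$. For a constant $K\in S$ and any $L\in S$,
\[
\norm{K(\operatorname{Re}G(z))K-\operatorname{Re}L(z)}\le\norm{KGK-L}.
\]
So the static residual of $\operatorname{Re}G(z)$ is at most $\delta$, and the same holds for $\operatorname{Im}G(z)$. Theorem~\ref{thm:upper} gives $\norm{G(z)\circ F}\le24\mu\delta$. Now take the supremum over $z$.
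\end{proof}

\subsection{Lower bounds for sparsity constraints}

Both constructions have the same shape. The sensors are split into sets $Y_1,Y_2$ and the actuators into sets $U_1,U_2$. With respect to these partitions,
\begin{equation}\label{eq:relay}
G=\bmat{0&0\\H&0},\qquad K=\langle A,B,W\rangle:=\bmat{B&0\\W&A},
\end{equation}
where each of $A,B,W$ has its own pattern. We call a block \emph{admissible} if it is of the type required by the setting and respects its pattern. A signal can travel from $Y_1$ to $U_2$ directly through $W$, or through the plant along $AHB$. We will arrange that every entry of $H$ lies on a path that bypasses a missing direct link, while the direct links can still reproduce almost all of $AHB$.

\begin{lem}\label{lem:relay}
In the static or the dynamic setting, suppose $G$ and $S$ have the form~\eqref{eq:relay}, with $\norm H=1$ and $Y_2\times U_1\subseteq F$. Suppose that for all admissible $A,B$ there is a block $E(A,B)$ such that
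\[
AHB-E(A,B)\ \text{ is an admissible $W$},\qquad\norm{E(A,B)}\le\eps\norm A\norm B .
\]
Then the following hold.
\begin{enumerate}[(a)]
\item $\norm G=\Delta=1$, and $(GK)^2=0$ for all $K\in S$.
\item $\delta\le\eps$, and $\nu(r)\le2\eps r^2$ for every $r>0$.
\item Every $Q\in\Q$ is within $\eps\norm Q^2$ of $S$, and every $Q\in S$ is within $\eps\norm Q^2$ of $\Q$.
\end{enumerate}
\end{lem}

\begin{proof}
Every QI plant vanishes on $Y_2\times U_1$, so $\Delta\ge\norm H=\norm G=1$. Multiplying out gives $(GK)^2=0$ and $KGK=\langle0,0,AHB\rangle$. This proves~(a). A block has norm at most that of the whole operator, so we also get $\delta\le\eps$.

We have $h(\langle A,B,W\rangle)=-\langle A,B,W+AHB\rangle$. Changing signs and absorbing $AHB-E(A,B)$ into $W$, we find
\[
\Q=\{\langle A,B,W-E(A,B)\rangle\mid\langle A,B,W\rangle\in S\},
\]
which gives~(c). A convex combination of elements of $\Q$ of norm at most $r$ has the form $\langle A,B,W-E'\rangle$, where $A,B,W$ are admissible, $\norm A,\norm B\le r$, and $\norm{E'}\le\eps r^2$. It is within $2\eps r^2$ of $\langle A,B,W-E(A,B)\rangle\in\Q$.
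\end{proof}

By~(a), every $GK$ has spectrum $\{0\}$. With $P_{12}$ and $P_{21}$ equal to identities, these problems therefore satisfy all the hypotheses of the exact Banach space converse in~\cite{LL}. Our first construction shows that the dependence on the degree in Corollary~\ref{cor:robust} is optimal.

\begin{thm}\label{thm:degree}
For every $d\ge20$, in both the static and the dynamic setting, there exist a plant and a pattern of degree at most $d$ for which (a)--(c) of Lemma~\ref{lem:relay} hold with $\eps=30/d$.
\end{thm}

\begin{proof}
Let $q\ge4$ be the power of two with $5q\le d<10q$. Let $\FF$ be the field with $q$ elements, and let $\psi:\FF\to\{\pm1\}$ be a nontrivial additive character.

\emph{Four sign matrices.} Choose distinct $\alpha_1,\dots,\alpha_4\in\FF$ and put $\lambda_a=\prod_{b\ne a}(\alpha_a-\alpha_b)^{-1}$. Comparing cubic coefficients in the Lagrange interpolation formula gives
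\begin{equation}\label{eq:lagrange}
\sum_{a=1}^4\lambda_af(\alpha_a)=0\qquad\text{for every polynomial $f$ of degree at most two.}
\end{equation}
For $j=(j_1,j_2)\in\FF^2$, let $p_a(j)=j_1+\alpha_aj_2$. Put $(\theta_1,\dots,\theta_4)=(-1,-1,-1,1)$, and define
\[
\chi_a(s,t)=\theta_a\psi(\lambda_ast)\quad(s,t\in\FF),\qquad
(X_a)_{jk}=\chi_a(p_a(j),p_a(k))\quad(j,k\in\FF^2).
\]
These real $q^2\times q^2$ matrices have three properties.
\begin{enumerate}[1.]
\item At every position, at least one $X_a$ equals $+1$. Indeed, applying~\eqref{eq:lagrange} to $f(\alpha)=(j_1+\alpha j_2)(k_1+\alpha k_2)$ shows that $\prod_a(X_a)_{jk}=\prod_a\theta_a=-1$.
\item The average entry of $X_a$ is $\theta_a/q$. This holds because $p_a$ takes each value equally often, and $\sum_t\psi(\lambda_ast)=0$ unless $s=0$.
\item If $a\ne b$, then $\norm{X_a\circ X_b}=q$. Indeed, $j\mapsto(p_a(j),p_b(j))$ is a bijection of $\FF^2$. After permuting rows and columns, $X_a\circ X_b$ is therefore the Kronecker product of $\chi_a$ and $\chi_b$. Each factor is a $q\times q$ sign matrix with orthogonal rows, and so has norm $\sqrt q$.
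\end{enumerate}

\emph{The plant.} Define
\[
H_0=\mathbf 1-\sum_{a=1}^4X_a,\qquad H_a=-\sum_{b\ne a}X_a\circ X_b\quad(a=1,\dots,4).
\]
By property~2, the average entry of $H_0$ is $1+2/q$, so $\norm{H_0}\ge q^2$. By property~3, $\norm{H_a}\le3q$ for $a=1,\dots,4$. Nevertheless,
\begin{equation}\label{eq:agree}
(H_0)_{jk}=(H_a)_{jk}\qquad\text{whenever }(X_a)_{jk}=1 .
\end{equation}
Let $Y_2=U_1=\FF^2$ and $H=H_0/\norm{H_0}$.

\emph{The pattern.} Let $Y_1=U_2=\{1,2,3,4\}\times\FF$. The links are as follows.
\begin{itemize}
\item In $A$, actuator $(a,s)$ reads the $q$ sensors $j$ with $p_a(j)=s$.
\item In $B$, actuator $k$ reads the four sensors $(a,p_a(k))$.
\item In $W$, actuator $(a,s)$ reads sensor $(b,t)$ unless $a=b$ and $\chi_a(s,t)=1$.
\end{itemize}
Members of $Y_2$ and $U_1$ have four links, and members of $Y_1$ and $U_2$ have at most $5q$. So the degree is at most $d$. Given $(j,k)\in Y_2\times U_1$, property~1 provides $a$ with $(X_a)_{jk}=1$. Actuator $(a,p_a(j))$ then does not read sensor $(a,p_a(k))$, so $(j,k)$ is forbidden.

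\emph{The error term.} Let $A,B$ be admissible. Let $A_a$ consist of the rows of $A$ indexed by $\{a\}\times\FF$, and let $B_a$ consist of the corresponding columns of $B$. Define the block diagonal matrix
\[
E(A,B)=\frac1{\norm{H_0}}\diag(A_1H_1B_1,\dots,A_4H_4B_4).
\]
Its norm is at most $(3/q)\norm A\norm B$, and $3/q<30/d$. A missing link of $W$ is a position $((a,s),(a,t))$ with $\chi_a(s,t)=1$. At this position, $AHB-E(A,B)$ equals
\[
\frac1{\norm{H_0}}\sum_{j:\,p_a(j)=s}\ \sum_{k:\,p_a(k)=t}A_{(a,s),j}\,(H_0-H_a)_{jk}\,B_{k,(a,t)},
\]
which is zero by~\eqref{eq:agree}. Lemma~\ref{lem:relay} now applies.

In the dynamic setting, multiply $H$ and $E(A,B)$ by the delay $z$. Then $E(A,B)$ is stable, causal and LTI whenever $A$ and $B$ are, and the same argument applies.
\end{proof}

Our second construction concerns the dependence on the size.

\begin{thm}\label{thm:size}
For every $n\ge3$, in both the static and the dynamic setting, there exist a plant and a pattern of size $n$ for which (a)--(c) of Lemma~\ref{lem:relay} hold with $\eps=42n/\rs(n)$. In the static setting, this plant also satisfies
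\[
\fro{G-G_0}\ge\tfrac1{12}\sqrt{\rs(n)}\,\delta\qquad\text{for every QI plant }G_0 .
\]
\end{thm}

\begin{proof}
Let $m=\lfloor n/3\rfloor$. Take a bipartite graph with sides $Y_2$ and $U_1$, each of size $m$, whose $\rs(m)$ edges are partitioned into at most $m$ induced matchings. Let $H_0$ be its $m\times m$ biadjacency matrix, and let $H=H_0/\norm{H_0}$. Testing on constant vectors gives $\norm{H_0}\ge\rs(m)/m$.

We cover $Y_2\times U_1$ by at most $2m$ rectangles $Y(t)\times U(t)$. For each matching, take the rectangle spanned by its vertices. Since the matching is induced, $H_0$ restricts to a permutation matrix there. For each $j\in Y_2$, take the product of $\{j\}$ with the set of non-neighbors of $j$, on which $H_0$ vanishes. Add empty rectangles until there are $n-m$ in total.

Let $Y_1=U_2=\{1,\dots,n-m\}$, with the following links.
\begin{itemize}
\item In $A$, actuator $t$ reads the sensors in $Y(t)$.
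\item In $B$, sensor $t$ is read by the actuators in $U(t)$.
\item In $W$, actuator $t$ reads every sensor of $Y_1$ except $t$.
\end{itemize}
Every $(j,k)\in Y_2\times U_1$ lies in some $Y(t)\times U(t)$. It is forbidden because the link $(t,t)$ is missing.

Let $E(A,B)$ be the diagonal part of $AHB$. Then $AHB-E(A,B)$ is admissible. The entry $(AHB)_{tt}$ involves only the submatrix of $H$ on $Y(t)\times U(t)$, whose norm is at most $1/\norm{H_0}$. Thus Lemma~\ref{lem:relay} applies with the constant
\[
\frac1{\norm{H_0}}\le\frac m{\rs(m)}\le\frac{42n}{\rs(n)},
\]
where we used~\eqref{eq:rsscale}. In the dynamic setting, multiply $H$ by $z$ as before.

Finally, in the static setting every QI plant $G_0$ vanishes on $Y_2\times U_1$, so
\[
\fro{G-G_0}\ge\fro H=\frac{\sqrt{\rs(m)}}{\norm{H_0}}\ge\sqrt{\frac{\rs(n)}{125}}\;\delta .\qedhere
\]
\end{proof}

We can now collect the bounds on the best constants in the robust converse.

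\begin{cor}\label{cor:sharp}
Fix the static or the dynamic setting, and consider problems with $\delta>0$. Let $\kappa_{\deg}(d)$ be the supremum of $\Delta/\delta$ over all plants and all patterns of degree at most $d$. Let $\kappa(n)$ be the supremum over all plants and all patterns of size at most $n$. For $d\ge20$ and $n\ge3$, writing $\rho(n)=\rs(n)/n^2$,
\[
\frac d{30}\le\kappa_{\deg}(d)\le24d,\qquad
\frac{\rho(n)}{42}\le\frac{\kappa(n)}n\le24\sqrt{\rho(n)} .
\]
In particular, $\kappa(n)=o(n)$ and $\kappa(n)\ge ne^{-O(\sqrt{\log n})}$. In the static setting, if the norm in~\eqref{eq:Delta} alone is replaced by the Frobenius norm, the supremum over patterns of size at most $n$ lies between $\frac1{12}\sqrt{\rs(n)}$ and $12\sqrt{\rs(n)}$.
\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and Corollary~\ref{cor:robust}. The lower bounds are Theorems~\ref{thm:degree} and~\ref{thm:size}. The asymptotic statements follow from Theorem~\ref{thm:RS}.
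\end{proof}

Corollary~\ref{cor:sharp} shows that $\log(n/\kappa(n))$ and $\log(1/\rho(n))$ agree up to a constant factor for large $n$. Finding the order of either one is therefore equivalent to finding the order of the other.

\section{Examples}\label{sec:examples}

\subsubsection*{Nested information}

Suppose $n_u=n_y$ and $\Lambda$ is reflexive and transitive. This includes diagonal, triangular and poset constraints. Then $S$ is an algebra containing $I$, so every member of $S$ is a QI plant. Taking $K=I$ in~\eqref{eq:delta} gives $\Delta\le\dS G\le\delta$, and hence $\Delta=\delta$. For these familiar patterns the converse is robust at every degree, so the behavior in Theorems~\ref{thm:degree} and~\ref{thm:size} cannot occur.

\subsubsection*{An averaging plant}

Here is an elementary problem with a large ratio $\Delta/\delta$. Let $Y_2$ and $U_1$ each consist of $p$ groups of $p$ elements, and let $H=\mathbf 1/p^2$. Each sensor in $Y_2$ then measures the average of the inputs in $U_1$. Cover $Y_2\times U_1$ by the $p^2$ products of two groups, and build a pattern from this cover as in the proof of Theorem~\ref{thm:size}. On each rectangle, $H$ has norm $1/p$. So with $2p^2$ sensors and $2p^2$ actuators, we have $\Delta=1$ and $\nu(r)\le2r^2/p$ for every $r$.

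\subsubsection*{Synthesis far from quadratic invariance}

Consider a static problem satisfying the hypotheses of Lemma~\ref{lem:relay}, with cost $f(Q)=\norm{P_{11}-P_{12}QP_{21}}$ and $\norm{P_{12}}\norm{P_{21}}\le1$. Let $\langle A,B,W\rangle$ solve the convex program
\[
\text{minimize } f(Q)\quad\text{subject to } Q\in S,\ \norm Q\le r .
\]
The controller $K=-\langle A,B,W+AHB-E(A,B)\rangle$ lies in $S$. Its Youla parameter $h(K)=\langle A,B,W-E(A,B)\rangle$ is within $\eps r^2$ of the minimizer. On the other hand, by~(c) and a rescaling, every $Q\in\Q$ with $\norm Q\le r$ is within $2\eps r^2$ of a feasible point of the program. Therefore
\[
\norm{h(K)}\le r+\eps r^2,\qquad
f(h(K))\le\inf\{f(Q)\mid Q\in\Q,\ \norm Q\le r\}+3\eps r^2 .
\]

This accuracy is not caused by weak feedback. Take unit vectors $x,v$ with $x^{\mathsf T}Hv=1$, and form $A$ and $B$ from them as in the proof of Lemma~\ref{lem:probe}. Then $K=\langle A,B,0\rangle$ has $\norm K=\norm{KGK}=1$. The quadratic term of $h$ can thus have full size, but it is always within $\eps\norm K^2$ of $S$.

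\subsubsection*{A subspace that is not a sparsity constraint}

Corollary~\ref{cor:robust} does not extend to arbitrary subspaces, even in a fixed dimension. For $0<t<1$, let $S$ be spanned by $\diag(1,t)$, and let $G=\diag(1,0)$. Then $\delta\le t$. The QI plants are the multiples of $\diag(t,1)$, so
\[
\Delta=\min_c\,\max\{|1-ct|,|c|\}=\frac1{1+t}.
\]
The ratio $\Delta/\delta$ is unbounded as $t\to0$.

\section{Conclusion}\label{sec:conclusion}

Exact convexity of the Youla parameters was known to force quadratic invariance. We showed that near the origin, approximate convexity is equivalent to a small residual in the QI condition, in any Banach space. For sparsity constraints on matrices and on stable discrete-time LTI systems, passing from a small residual to a nearby QI plant costs a worst-case factor of $\Theta(d)$ in terms of the degree. In terms of the size, the factor is $n^{1-o(1)}$ but $o(n)$. As a result, convex programming can be accurate for plants that are as far from every QI plant as their norm allows.

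Two questions remain. In the induced norm, we have located $\kappa(n)$ only between constant multiples of $\rs(n)/n$ and $\sqrt{\rs(n)}$, although the static bounds match when the plant distance is measured in the Frobenius norm. Also, we have kept the constraint fixed throughout. Our lower bounds do not address perturbations that change the plant and also replace $S$ by a nearby subspace that is not a sparsity constraint.

\begin{thebibliography}{99}
\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{ACM Symposium on Theory of Computing}, 2012. arXiv:1111.0253.
\bibitem{Arv} W.~Arveson. Interpolation problems in nest algebras. \emph{Journal of Functional Analysis}, 20:208--233, 1975.
\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences}, 32:331--332, 1946.
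\bibitem{DP} K.~R. Davidson and S.~C. Power. Failure of the distance formula. \emph{Journal of the London Mathematical Society (2)}, 32:157--165, 1985.
\bibitem{SI} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour. Sparsity invariance for convex design of distributed controllers. \emph{IEEE Transactions on Control of Network Systems}, 7(4), 2020. arXiv:1906.06777.
\bibitem{Lee} D.~Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821, 2026.
\bibitem{IQI} L.~Lessard and S.~Lall. Internal quadratic invariance and decentralized control. In \emph{American Control Conference}, pages 5596--5601, 2010.
\bibitem{LL} L.~Lessard and S.~Lall. Convexity of decentralized controller synthesis. \emph{IEEE Transactions on Automatic Control}, 61(10), 2016. arXiv:1305.5859.
\bibitem{regret} D.~Martinelli, A.~Martin, G.~Ferrari-Trecate, and L.~Furieri. Closing the gap to quadratic invariance: a regret minimization approach to optimal distributed control. arXiv:2311.02068, 2023.
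\bibitem{RL} M.~Rotkowitz and S.~Lall. A characterization of convex problems in decentralized control. \emph{IEEE Transactions on Automatic Control}, 51(2):274--286, 2006.
\bibitem{RM} M.~C. Rotkowitz and N.~C. Martins. On the nearest quadratically invariant information constraint. \emph{IEEE Transactions on Automatic Control}, 57(5), 2012. arXiv:1109.6259.
\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, Colloquia Mathematica Societatis J\'anos Bolyai 18, pages 939--945, 1978.
\end{thebibliography}

\end{document}
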